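# The Sample Complexity of Deleting Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theory revision system repairs a faulty theory by editing it to fit a sample of labeled queries. The known bound on the sample needed for $K$ edits grows as $K\log|T|$, where $|T|$ is the size of the initial theory, whether the edits add material or remove it. This paper asks whether the size of the theory has to matter at all. We prove that it does not when the edits delete rules and every clause has at most two literals. The worst-case VC dimension is then $\Theta(K^2)$, even for infinite theories. By contrast, each of the other three standard edits can give dimension $\Omega(K\log(|T|/K))$, as can deletion once clauses have three literals. The upper bound rests on a new counting theorem for directed graphs: $K$ arc failures can produce only $2^{O(mK+K\,\mathrm{polylog}(mnK))}$ patterns of reachability from $m$ sources to $n$ targets. Earlier results give $2^{O(mK\log(2+n/K))}$.

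**Keywords:** theory revision, sample complexity, VC dimension, directed cuts

## 1 Introduction

Suppose that a very large rule base contains a few rules that ought not to be there. We observe random queries together with their correct answers, and want to remove the rules that do the most harm. How many examples do we need?

Greiner [Gre99] analyzed this task for four transformations: adding a rule, deleting a rule, adding an antecedent and deleting an antecedent. By counting the possible revisions, he showed that $K$ transformations of a theory $T$ can be learned from a sample proportional to $K\log|T|$. He also argued that deletions need less evidence than additions. That argument, however, compares *unboundedly many* deletions with *unboundedly many* additions. When both receive the same small budget $K$, which is the case that makes revision attractive, his bound treats them alike.

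This suggests a question. With equal budgets, is deleting really cheaper than adding? In particular, can the number of examples depend on the number of faults alone?

Section 2 fixes the model, and Section 3 answers the question. Consider theories with at most two literals per clause, such as taxonomies, inheritance networks and chains of cause and effect. For these, $K$ deletions give VC dimension $O(K^2)$ whatever the size of the theory, and this bound is attained. No bound in terms of $K$ holds for any of the other three transformations, or for theories with three literals per clause. For general rule bases, the dimension can be bounded in terms of $K$ and the conjunctive rules alone.

Section 4 presents the counting theorem behind the upper bound, and the appendix contains the proofs.

**Related Results:** The counting bounds for **theory revision** are due to Mooney [Moo94] and Greiner [Gre99]. Work on **revision with queries** [GSST04] seeks to identify the target exactly, using a number of queries polynomial in $K$ and $\log|T|$. The logarithm is unavoidable there, as locating one missing link in a chain of rules is a binary search.

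The closest results concern **detecting network failures**. Kleinberg [Kle03] and Feige and Mahdian [FM06] showed that the vertex sets split off by $K$ failures in an undirected graph have VC dimension bounded in terms of $K$. Anand, Lee, Li and Saranurak [ALLS25] extended this to directed graphs, using important separators [Mar06, CLL09]. They showed that the sets reachable from *one fixed source* have dimension $O(K)$, and deduced the same for strongly connected components. In our terms, their result covers atomic queries posed to rules with at most one antecedent. A general query brings its own premises, so every example may have a different source. We show that the dimension then remains bounded, but becomes quadratic.

We use their single-source bound (Lemma 1(b)), and their device of combining forward and backward reachability through a common vertex. Applying that bound to several sources separately loses a logarithmic factor, and our main technical work is to remove this loss. For this we borrow the idea of **conditioning until little mutual information remains**, familiar from regularity lemmas [Tao06] and rounding algorithms [RT12]. Our lower bound uses long paths joined by cross arcs, a standard kind of gadget for directed cut problems; *cf.* [PW18].

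## 2 Framework

We follow [Gre99]. A *theory* $T$ is a finite or countable set of propositional clauses, and $|T|$ is the number of literal occurrences in it. It is *2-CNF* if every clause has one or two literals, and *$k$-Horn* if every clause is Horn and has at most $k$ literals. It is *definite* if it consists of facts `b` and rules `b :- a1, ..., ar`.

A *query* is a clause $q$ of any length, and $T(q)$ is `Yes` if $T\models q$ and `No` otherwise. For example, the definite 2-Horn theory

```
flies :- bird.     bird :- robin.     bird :- penguin.
```

answers `Yes` to the query `flies :- penguin`. Deleting either its first or its third rule changes that answer, with different effects on other queries.

Labeled queries are drawn independently from an unknown distribution. The labels may be noisy and need not agree with any theory. The *error* of a theory is the probability that its answer differs from the label.

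A space $\mathcal T$ of theories *shatters* $q_1,\dots,q_d$ if its members produce all $2^d$ lists of answers to these queries. The largest such $d$ is $\mathrm{VCdim}(\mathcal T)$. Logarithms are to base 2.

### 2.1 Standard Transformations

We write $\Upsilon^{-R=K}[T]$ for the set of theories obtained from $T$ by deleting at most $K$ clauses. Similarly, $\Upsilon^{+R=K}[T]$, $\Upsilon^{+A=K}[T]$ and $\Upsilon^{-A=K}[T]$ allow at most $K$ added rules (of at most three literals each), added antecedents and deleted antecedents, respectively. Greiner charges a transformation for each symbol it affects. For 3-Horn and 2-CNF theories, that convention changes $K$ by a factor of at most 3.

### 2.2 Extensions

Allowing infinite theories lets us treat exceptions in predicate calculus. Given first-order clauses with at most two literals each, let $T$ be the set of their ground instances. Then $\Upsilon^{-R=K}[T]$ consists of the ways of declaring up to $K$ instances to be exceptions. In the presence of function symbols this space is infinite, so counting its members gives no bound. Theorem 1 below applies unchanged to ground queries.

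## 3 Sample Complexity

Our main result is a bound that does not mention $|T|$.

**Theorem 1** *There is an absolute constant $C$ such that $\mathrm{VCdim}(\Upsilon^{-R=K}[T])\le CK^2$ for every 2-CNF theory $T$ and every $K\ge1$. In particular, this holds for every 2-Horn theory.*

**Lower Bounds:** One might expect each deletion to contribute only a constant to the dimension. In fact, a constant fraction of the *pairs* of deletions can each control a query of its own.

**Theorem 2** *For every $K\ge2$ there is a finite definite 2-Horn theory $T$ such that $\Upsilon^{-R=K}[T]$ shatters $\lfloor K^2/4\rfloor$ queries of the form* `b :- a`.

For a space of VC dimension $d\ge1$, minimizing the empirical error on $O((d+\log(1/\delta))/\epsilon^2)$ examples yields error within $\epsilon$ of optimal, with probability at least $1-\delta$. For small $\epsilon$ and $\delta$, every learner needs this many examples on some distribution, up to a constant factor [AB99, Chapters 4 and 5]. Hence:

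**Corollary 2.1** *Let $K\ge2$, and let $\epsilon,\delta$ be sufficiently small. In the worst case over 2-Horn (or 2-CNF) theories $T$,*
$$\Theta\!\left(\frac{K^2+\log(1/\delta)}{\epsilon^2}\right)$$
*labeled queries are necessary and sufficient to find, with probability at least $1-\delta$, a member of $\Upsilon^{-R=K}[T]$ whose error is within $\epsilon$ of the best.*

**Alternative Spaces:** Theorem 1 needs both of its hypotheses. If we change the transformation, or allow one more literal per clause, the logarithm in Greiner's bound becomes necessary.

**Observation 1** *Let $K,h\ge1$. In each of the following cases there is a definite theory $T$ of size $O(Kh2^h)$ for which the given space has VC dimension at least $Kh$, and hence $\Omega(K\log(|T|/K))$:*

*(a) $\Upsilon^{+R=K}[T]$, with $T$ 2-Horn;*

*(b) $\Upsilon^{-A=K}[T]$, with $T$ 2-Horn;*

*(c) $\Upsilon^{+A=K}[T]$, with $T$ 2-Horn;*

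*(d) $\Upsilon^{-R=K}[T]$, with $T$ 3-Horn.*

*In (a)–(c) this holds even if the revised theories must remain 2-Horn.*

The growth in case (d) is due to the conjunctive rules. Once their total size is fixed, any number of other rules can be present.

**Theorem 3** *Let $T$ be a definite theory whose rules with two or more antecedents have $c$ antecedents in total. Then $\mathrm{VCdim}(\Upsilon^{-R=K}[T])=O(K^2\log(c+2))$.*

## 4 Counting Reachability Patterns

Inference in a 2-CNF theory is reachability in a directed graph, and deleting a clause removes at most two arcs. Suppose that $d$ queries are shattered. Then some revision answers `No` to all of them, so every derivation of every one of these queries uses one of the at most $2K$ arcs which that revision removes. It therefore suffices to study reachability from, and to, $2K$ fixed vertices.

### 4.1 Basic Results

Fix a finite directed graph $G=(V,E)$, with parallel arcs allowed. A *failure set* is a set $F$ of at most $K$ arcs, and $R_u(F)$ is the set of vertices reachable from $u$ in $G-F$.

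**Definition 1 (Pattern)** *Fix $m$ vertices, called sources, and $n$ vertex sets, called targets. The* row *of a source $u$ under $F$ lists the targets that meet $R_u(F)$. The other targets are* unreached. *The* pattern *of $F$ is the list of all $m$ rows.*

Let $\mathrm{in}(Y)$ be the set of arcs entering a vertex set $Y$. Fix $u$ and $F$, and write $R=R_u(F)$. For a set $S$ disjoint from $R$, put
$$\lambda(S)=\min\{\,|\mathrm{in}(Y)| : S\subseteq Y\subseteq V\setminus R\,\}.$$
This is monotone in $S$, and is at most $K$ because $\mathrm{in}(V\setminus R)\subseteq F$. By Menger's theorem, it equals the maximum number of arc-disjoint paths from $R$ to $S$. Since $|\mathrm{in}(\cdot)|$ is submodular, the minimizers are closed under intersection. We call the smallest one $\mathrm{cl}(S)$.

The next lemma collects what we need about one source. Part (a) is the standard bound on important cuts, and part (b) is an arc version of the bound in [ALLS25].

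**Lemma 1** *Fix a source $u$ and $n$ targets, and let $S(F)$ be the union of the unreached targets. As $F$ ranges over the failure sets:*

*(a) For each fixed $S$, the set $\mathrm{in}(\mathrm{cl}(S))$ takes at most $4^K$ values, over those $F$ for which it is defined.*

*(b) The set $\mathrm{in}(\mathrm{cl}(S(F)))$ determines the row of $u$, and takes at most $4^K(n+1)^{2K}$ values.*

*(c) We can assign to each $F$ a list $D(F)$ of $\lambda(S(F))$ arc-disjoint simple paths, so that $D$ takes at most $(4K)^K(n+1)^{2K}$ values. Each path starts in $R_u(F)$, and has its last vertex, but no other, in $\mathrm{cl}(S(F))$.*

### 4.2 Many Sources

By Lemma 1(b), each row can be described in $O(K\log n)$ bits. Describing the rows separately would give $O(K^2\log K)$ in Theorem 1. The logarithm cannot be removed for a single row, since the failures may cut $K$ paths that each pass through $n/K$ targets. However, all sources suffer the *same* failures, and the next theorem shows that they can share this cost.

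**Theorem 4** *In any directed graph, with $m\ge1$ sources and $n\ge1$ targets, the failure sets of size at most $K\ge1$ produce at most*
$$2^{\,O(mK+K\log^{10}(4mnK))}$$
*different patterns.*

In outline, the proof describes a pattern in two parts. A shared part names some paths that contain failed arcs, and repeatedly narrows down the position of a failed arc on each. Each source then spends $O(K)$ bits to say which pieces of these paths it reaches, and to select a cut in front of the pieces it does not reach. We show that, on average, only $O(K/\log(4mnK))$ further arcs are needed to cut off its unreached targets. Lemma 1(b) describes their effect in another $O(K)$ bits.

### 4.3 Comments

**Tightness:** The term $mK$ in Theorem 4 is necessary for $m\le K/2$, by the construction for Theorem 2. The example in Section 4.2 shows that a term $K\log(n/K)$ is also necessary. We have not tried to optimize the exponent 10.

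**Relation to Network Monitoring:** Every directed graph can be read as a 2-Horn theory. So take any distribution of traffic over source-destination pairs. By Theorem 1 and uniform convergence, a sample of $O((K^2+\log(1/\delta))/\epsilon^2)$ pairs estimates the disconnected fraction of traffic to within $\epsilon$, simultaneously for all sets of $K$ failures, with probability at least $1-\delta$. In the graph of Theorem 2, any set of fewer than half of the shattered pairs can stay connected while all the others are cut. Thus order $K^2$ monitored pairs are necessary, in contrast with the order $K$ vertices that suffice for the detection task of [ALLS25].

**Theories of Moderate Size:** Theorem 1 improves on the counting bound when $\log|T|$ is large compared with $K$. The theory in Theorem 2 has size $2^{\Theta(K^2)}$. Taking $\lfloor K/k\rfloor$ disjoint copies of the construction for $k$ deletions gives dimension $\Omega(Kk)$ at size $K2^{O(k^2)}$. For smaller theories, this leaves a gap between $K\sqrt{\log(|T|/K)}$ and $K\min(K,\log|T|)$, which we have not closed.

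## 5 Conclusion

Even with equal budgets, deleting rules can need far less evidence than adding them. For theories with two literals per clause, the worst-case sample size for $K$ deletions is proportional to $K^2$, however large the theory is. For a single addition it is already unbounded. The advantage survives a limited amount of conjunction, and disappears for general 3-Horn theories. These results concern the number of examples only, and do not give an efficient algorithm for finding the best revision.

## A Proofs

**Theorem 1** *For every 2-CNF theory $T$, $\mathrm{VCdim}(\Upsilon^{-R=K}[T])=O(K^2)$.*

**Proof:** We use Theorem 4, which is proved below. Suppose that $q_1,\dots,q_d$ are shattered, and fix $2^d$ revisions that witness this. Whenever one of them entails some $q_j$, choose by compactness a finite subset of it that does so. Restricting $T$ to the union of these subsets preserves all the answers. So we may assume that $T$ is finite.

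Let $G$ be the implication graph [APT79]. Its vertices are the literals over the variables of $T$ and of the queries. A clause $x\vee y$ contributes the arcs $\bar x\to y$ and $\bar y\to x$, and a unit clause $x$ contributes $\bar x\to x$. A revision $T'$ has graph $G-F$ with $|F|\le2K$. View a query $q$ as a set of literals, and let $\bar q$ be the set of their negations.

A satisfiable $T'$ entails $q$ iff $G-F$ has a path, possibly of length zero, from $\bar q$ to $q$. Such a path clearly gives entailment. Suppose there is none, and let $L$ be the set of literals reachable from $\bar q$. If $L$ contained both $x$ and $\bar x$, then the contrapositive of the path to $\bar x$ would lead from $x$ to $q$, giving a path from $\bar q$ to $q$. So we can make all of $L$ true, and set the remaining variables as in some model of $T'$. Any clause with a literal falsified by $L$ also has a literal in $L$. The result is therefore a model of $T'$ that falsifies $q$.

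Some revision answers `No` to every $q_j$. It is satisfiable, so its failure set $F_0$ meets every path of $G$ from any $\bar q_j$ to the corresponding $q_j$. Let $U$ be the set of heads of arcs in $F_0$, or any one vertex if $F_0$ is empty. Then $|U|\le2K$. A satisfiable revision with failure set $F$ entails $q_j$ iff some $u\in U$ is reachable from $\bar q_j$ and reaches $q_j$ in $G-F$.

Its answers are thus determined by two patterns with sources $U$: one in $G$ with targets $q_j$, and one in the reverse of $G$ with targets $\bar q_j$. Unsatisfiable revisions contribute just one list of answers. Theorem 4 now gives
$$d=O\big(K^2+K\log^{10}(16dK^2)\big).$$
If $d\ge K^2$, the second term is at most $\sqrt d\,\log^{10}(16d^2)=o(d)$. Hence $d=O(K^2)$. □ (Theorem 1)

**Theorem 2** *For $K\ge2$, deleting $K$ rules from a suitable definite 2-Horn theory shatters $\lfloor K^2/4\rfloor$ queries.*

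**Proof:** Let $p=\lfloor K/2\rfloor$ and $p'=\lceil K/2\rceil$. List all subsets of $\{1,\dots,p\}\times\{1,\dots,p'\}$ as $E_1,\dots,E_M$. Writing rules as arcs, let $T$ consist of
$$\begin{array}{ll}
a_i^r\to a_i^{r+1} & \text{for } 1\le i\le p,\ 0\le r\le M,\\
b_j^{r-1}\to b_j^{r} & \text{for } 1\le j\le p',\ 1\le r\le M,\\
a_i^r\to b_j^r & \text{for } 1\le r\le M,\ (i,j)\in E_r .
\end{array}$$
Use the $pp'=\lfloor K^2/4\rfloor$ queries $a_i^0\to b_j^M$.

Given $r$, delete the $K$ rules $a_i^r\to a_i^{r+1}$ and $b_j^{r-1}\to b_j^r$. A derivation of the query $(i,j)$ must use exactly one rule $a_i^s\to b_j^s$. The deletions force $s\le r$ and $s\ge r$. So the queries that remain derivable are exactly those in $E_r$. □ (Theorem 2)

**Observation 1** *Each of the spaces (a)–(d) can have VC dimension at least $Kh$ with $|T|=O(Kh2^h)$.*

**Proof:** It suffices to treat $K=1$, as we can take $K$ copies on disjoint atoms. Use an atom $x_S$ for each $S\subseteq\{1,\dots,h\}$. In each case we give, for every $S$, one transformation after which the $j$th query holds iff $j\in S$.

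**(a):** Take the rules $x_S\to y_j$ for $j\in S$, and the queries $y_j$. Add the fact $x_S$.

**(b):** To the theory in (a), add all the rules $z\to x_S$, where $z$ is a new atom. Delete the antecedent of $z\to x_S$.

**(c):** Take the fact $y$, the rules $z_j\to x_S$ for $j\in S$, and the queries $z_j\to y$. Add the antecedent $x_S$ to the fact $y$.

**(d):** Take all the facts $x_S$. Using rules with at most two antecedents, define each query atom $y_j$ as the conjunction of those $x_S$ with $j\notin S$. Delete the fact $x_S$. □ (Observation 1)

**Theorem 3** *If the conjunctive rules of a definite theory $T$ have $c$ antecedents in total, then $\mathrm{VCdim}(\Upsilon^{-R=K}[T])=O(K^2\log(c+2))$.*

**Proof:** Split each conjunctive rule $x_1\wedge\dots\wedge x_r\to y$ into $x_1\wedge\dots\wedge x_r\to g$ and $g\to y$, where $g$ is a new *gate* atom. Deleting the original rule has the same effect as deleting $g\to y$. Let $T^*$ be the 2-Horn part of the resulting theory. All deletions now take place in $T^*$.

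Consider a query $\bigwedge A\to\bigvee B$. In a definite 2-Horn theory, an atom follows from $A$ together with a set of gates iff it follows from $A$ or from a single one of those gates. So forward chaining can be simulated from the answers of the revised $T^*$ to at most $(c+1)^2$ queries. Their premise is $\bigwedge A$ or a gate, and their conclusion is $\bigvee B$ or one of the $c$ antecedents.

Let $v=\lceil CK^2\rceil$, and suppose that $d\ge v$ queries are shattered. By Sauer's lemma [AB99, Chapter 3], a space of dimension at most $v$ gives at most $(eM/v)^v$ lists of answers to $M\ge v$ queries. Theorem 1 therefore implies $2^d\le(ed(c+1)^2/v)^v$. Thus $d/v\le\log(ed/v)+2\log(c+1)$, and so $d=O(v\log(c+2))$. □ (Theorem 3)

**Lemma 1** *For one source: (a) $\mathrm{in}(\mathrm{cl}(S))$ takes at most $4^K$ values for fixed $S$; (b) $\mathrm{in}(\mathrm{cl}(S(F)))$ determines the row and takes at most $4^K(n+1)^{2K}$ values; (c) the path lists $D(F)$ can be chosen to take at most $(4K)^K(n+1)^{2K}$ values.*

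**Proof:** Write $R=R_u(F)$, $A=\mathrm{cl}(S)$ and $\lambda=\lambda(S)$. In any system of $\lambda$ arc-disjoint paths from $R$ to $S$, each path uses exactly one arc of $\mathrm{in}(A)$, and every such arc is used.

**(a):** A *cut* is a set $X$ of arcs such that $R_u(X)$ avoids $S$. An inclusion-minimal cut $X$ is *important* if no cut $X'$ has $|X'|\le|X|$ and $R_u(X)\subsetneq R_u(X')$. A directed graph has at most $4^K$ important cuts of size at most $K$ [CLL09; CFK+15, Chapter 8].

We show that $X=\mathrm{in}(A)$ is important. It is a minimal cut, since each of the paths above can be extended back to $u$ inside $R$. Suppose that $X'$ is a cut with $|X'|\le|X|$ and $R_u(X)\subseteq R_u(X')$. Then $V\setminus R_u(X')$ contains $S$, avoids $R$, and has at most $\lambda$ entering arcs. It therefore contains $A$. So no path from $u$ in $G-X'$ uses an arc of $X$, and $R_u(X')\subseteq R_u(X)$.

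**(b):** Now $S=S(F)$. In $G-\mathrm{in}(A)$, the source reaches all of $R$ and none of $A$. So $\mathrm{in}(A)$ determines the row, and hence $S$.

Fix $\lambda$ arc-disjoint paths from $R$ to $S$, and form the residual graph by reversing their arcs. Let $S'\subseteq S$ contain their last vertices, so that $\lambda(S')=\lambda$. A set $Y$ with $S'\subseteq Y\subseteq V\setminus R$ is entered by exactly $|\mathrm{in}(Y)|-\lambda$ residual arcs. Hence $\mathrm{cl}(S')$ is the set of vertices that reach $S'$ in the residual graph.

In particular, the head of each arc of $\mathrm{in}(A)$ reaches some vertex of $S$ in the residual graph. Choose at most $2K$ unreached targets that cover one such vertex for each arc, and also the last vertices of the paths. Let $S'$ be their union. Then $\mathrm{cl}(S')$ is a subset of $A$ containing all the heads of $\mathrm{in}(A)$, so $\mathrm{in}(A)\subseteq\mathrm{in}(\mathrm{cl}(S'))$. Both sets have size $\lambda$, so they are equal. There are at most $(n+1)^{2K}$ choices for $S'$, and (a) applies to each.

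**(c):** We build a set $P\subseteq R$, starting from $\{u\}$. Suppose that there are fewer than $\lambda$ arc-disjoint paths from $P$ to $S$. Let $Y$ be the smallest minimizer of $|\mathrm{in}(Y)|$ subject to $S\subseteq Y\subseteq V\setminus P$. As $|\mathrm{in}(Y)|<\lambda$, the set $Y$ meets $R$. Every vertex of $R$ is reachable from $u$ inside $R$, so some arc entering $Y$ has its head in $R$. Add this head to $P$. This excludes all the previous minimizers, so the minimum increases.

The process stops after at most $K$ steps, each of which selects one of at most $K-1$ arcs. Given $S$, there are thus at most $K^K$ possibilities for the final $P$. Choose a maximum system of arc-disjoint simple paths from $P$ to $S$, by a rule that depends only on $P$ and $S$. It has exactly $\lambda$ paths. Truncate each just after its arc of $\mathrm{in}(A)$. The resulting list has the required properties, and depends only on $\mathrm{in}(A)$ and $P$. □ (Lemma 1)

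**Theorem 4** *The number of patterns is at most $2^{O(mK+K\log^{10}(4mnK))}$.*

**Proof:** Put
$$\ell=\lceil\log(4mnK)\rceil\ge2,\qquad N=\ell^2,\qquad w=N^2 .$$
Choose one failure set for each pattern, and let $F$ be uniformly distributed over these sets. We write $H$ for entropy and $I$ for mutual information. We must show that $H(F)=O(mK+K\ell^{10})$.

**(1) The shared record.** In $w$ rounds we build an increasingly informative function of $F$, called the *record*. Initially it is constant. Its value always determines two lists, both initially empty:

- A list of vertex sets called *probes*, with at most $3K$ from each completed round.
- A list of *tracks*. Track $a$ consists of a source $u_a$, a simple path $P_a$, and a subpath $J_a$ called its *window*. Its *fault* $f_a(F)$ is the last arc of $P_a$ that leaves $R_{u_a}(F)$.

The record need not determine the faults. We maintain that they exist, that they are distinct, and that $f_a(F)\in J_a$. Faults belong to $F$, so there are at most $K$ tracks.

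At the start of round $i$, regard all earlier probes as additional targets. For each source $u$, let $S_u^i$ be the union of the targets and probes that it does not reach. Let $\lambda_u^i=\lambda(S_u^i)$, and let $D_u^i$ be the list of paths from Lemma 1(c). Given the record, $D_u^i$ takes at most $2^h$ values, where
$$h=\lceil K\log(4K)+2K\log(n+3Kw+1)\rceil=O(K\ell).$$
Each path of $D_u^i$ starts in $R_u(F)$ and ends outside it. Call the last arc on which it leaves $R_u(F)$ its *exit*. The exit belongs to $F$, and all later vertices of the path lie outside $R_u(F)$.

Round $i$ has three steps.

*Step 1 (new tracks).* While some $D_u^i$ has more than $K/N$ paths whose exits are not faults of existing tracks, take the first such $u$. Append $u$, $D_u^i$ and the set of these paths to the record. Make each of these paths a track, with source $u$ and with the whole path as its window.

We call the tracks created together a *batch*. Paths in a batch are arc-disjoint. Over all the rounds, there are at most $N$ batches.

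*Step 2 (conditioning).* Let $Z'$ be the current record, and put $\gamma=N^2\log(2N)/m$. Among the functions $Z$ of $F$ that determine $Z'$, choose one that minimizes
$$H(Z)+\gamma\sum_u H(D_u^i\mid Z).$$
A minimizer exists, as the sample space has finitely many partitions. This $Z$ becomes the record.

Comparing $Z$ with $Z'$ gives $H(Z)\le H(Z')+\gamma mh$. For any function $\varphi$ of $F$, comparing $Z$ with $(Z,\varphi)$ gives $\gamma\sum_u I(\varphi;D_u^i\mid Z)\le H(\varphi\mid Z)$. Thus, whenever $\varphi$ takes at most $2N$ values,
$$\frac1m\sum_u I(\varphi;D_u^i\mid Z)\le\frac1{N^2}.\tag{1}$$

*Step 3 (narrowing).* Given the value of $Z$, divide each window $J_a$ into fewer than $2N$ consecutive *blocks* of arcs. Each block must either be a single arc, or contain $f_a(F)$ with conditional probability at most $1/N$. Extending blocks greedily achieves this, since any two consecutive blocks then have total probability greater than $1/N$.

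For $1\le a\le K$, let $c_a$ be the index of the block containing $f_a(F)$, or $0$ if there is no track $a$. Append $c_1,\dots,c_K$ to the record. The selected block splits $J_a$ into three possibly empty parts: the arcs before the block, the block itself, and the arcs after it. For each part, the set of heads of its arcs becomes a probe. We call these the *middle* probe and the two *outer* probes. The block becomes the new window.

Each batch can be written in $\lceil\log m\rceil+h+K+1$ bits, and one further bit per round marks the end of Step 1. So the final record $Z^*$ satisfies
$$H(Z^*)\le N(\lceil\log m\rceil+h+K+1)+w\big(1+\gamma mh+K\log(2N)\big)=O(K\ell^{10}).\tag{2}$$

**(2) Most paths meet an unreached probe.** Call a path of $D_u^i$ *missed* if it meets no probe of round $i$ that is disjoint from $R_u(F)$. Let $e_u^i$ be the number of missed paths. We claim that
$$\frac1{mw}\sum_{u}\sum_{i=1}^{w}\mathbb E[e_u^i]\le\frac{4K}{\ell}.\tag{3}$$

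Fix $u$ and $i$. Write $D=D_u^i$, and let $Z$ be the record after Step 2 of round $i$. Let $F'$ be an independent copy of $F$ conditioned on $(Z,D)$. Then $F$ and $F'$ have the same tracks, windows and blocks, and the same list $D$.

For a path $Q$ of $D$, let $p_Q$ be the probability that $Q$ is missed, given $(Z,D)$. Call $Q$ *bad* if it is missed under $F$, and its exit under $F'$ comes no earlier along $Q$ than its exit under $F$. With conditional probability $p_Q^2$, the path is missed under both $F$ and $F'$. By symmetry, it is therefore bad with conditional probability at least $p_Q^2/2$.

Let $Q$ be bad, and let $g$ be its exit under $F'$. The head of $g$ lies outside $R_u(F)$. Suppose that $g=f_a(F')$ for some track $a$. Then $g$ lies in the window that Step 3 divides, so its head belongs to the probe that $F$ obtains from the part containing $g$. As $Q$ is missed, this probe is *mixed*: it meets both $R_u(F)$ and its complement. Hence one of the following holds:

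1. The arc $g$ is not the fault of any track under $F'$.
2. We have $g=f_a(F')$ and $c_a(F)=c_a(F')$, and this block has more than one arc.
3. We have $g=f_a(F')$, and under $F$ an outer probe of track $a$ in round $i$ is mixed.

The paths of $D$ are arc-disjoint, so each track accounts for at most one path. We bound the expected number of bad paths of each kind, averaged over $u$ and $i$.

*First kind.* There are at most $K/N$ such paths, by the stopping condition of Step 1 applied to $F'$.

*Second kind.* Let $\Delta_a$ be the total variation distance between the distribution of $c_a$ given $(Z,D)$ and its distribution given $Z$. A block with more than one arc has probability at most $1/N+\Delta_a$ given $(Z,D)$. The same quantity therefore bounds the conditional probability that $F$ and $F'$ select the same block of this type. Pinsker's inequality and concavity give $\mathbb E[\Delta_a]\le\sqrt{I(c_a;D\mid Z)}$. By (1) and concavity, the average of this over $u$ is at most $1/N$. Summing over $a$ gives at most $2K/N$.

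*Third kind.* Fix $F$ and $u$. Over all rounds, the outer probes of track $a$ come from arc-disjoint subpaths of $P_a$. The subpath of a mixed probe contains an arc that enters or leaves $R_u(F)$. Along $P_a$, entering and leaving arcs alternate, and every leaving arc is in $F$. So track $a$ has at most $2|F\cap P_a|+1$ mixed outer probes in total. There are at most $N$ batches, each consisting of arc-disjoint paths, so $\sum_a|F\cap P_a|\le NK$. The average number of mixed outer probes per round is thus at most $(2NK+K)/w\le3K/N$.

Adding the three bounds shows that $\mathbb E\sum_Q p_Q^2$ averages at most $12K/N$. Now $\mathbb E[e_u^i]=\mathbb E\sum_Q p_Q$, and each list has at most $K$ paths. By the Cauchy–Schwarz inequality, the left side of (3) is at most $\sqrt{12K^2/N}\le4K/\ell$, as claimed.

**(3) The probes give most of a cut.** Fix $F$ and $u$, and drop the subscript $u$. Let $B^i$ be the union of the unreached probes of round $i$. Thus $S^{i+1}=S^i\cup B^i$, which we also take as the definition of $S^{w+1}$. We have $\lambda^1\le\dots\le\lambda^{w+1}\le K$. The paths of $D^i$ that are not missed start in $R_u(F)$ and meet $B^i$, so
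$$\lambda(B^i)\ge\lambda^i-e^i.\tag{4}$$

For $2\le i\le w$, put
$$Y=\mathrm{cl}(S^i),\qquad Y'=\mathrm{cl}(B^{i-1}\cup B^i).$$
Let $X^i$ be the set of arcs in $\mathrm{in}(Y)$ whose heads lie outside $Y'$, and let $k^i=|X^i|$. We claim that
$$k^i\le\lambda^{i+1}-\lambda^{i-1}+e^{i-1}+e^i.\tag{5}$$

To see this, count the arcs entering $Y\cap Y'$. This set contains $B^{i-1}$ and avoids $R_u(F)$, so by (4) there are at least $\lambda^{i-1}-e^{i-1}$ of them. Exactly $\lambda^i-k^i$ of them have their tails outside $Y$. The rest are arcs of $\mathrm{in}(Y')$ with tails in $Y$.

Now $|\mathrm{in}(Y')|\le\lambda^{i+1}$, because $B^{i-1}\cup B^i\subseteq S^{i+1}$. Each of the $\lambda^i-e^i$ paths of $D^i$ that are not missed uses its own arc of $\mathrm{in}(Y')$. The tail of this arc is outside $Y$, since only the last vertex of the path lies in $Y$. Therefore
$$\lambda^{i-1}-e^{i-1}\;\le\;(\lambda^i-k^i)+\lambda^{i+1}-(\lambda^i-e^i),$$
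which is (5).

Summing (5) gives $\sum_{i=2}^w k^i\le2K+2\sum_{i=1}^w e^i$. By (3), there is consequently one round $i\in\{2,\dots,w\}$, not depending on $F$ or $u$, such that
$$\frac1m\sum_u\mathbb E[k_u^i]\le\frac{2K+8wK/\ell}{w-1}\le\frac{9K}{\ell}.\tag{6}$$

**(4) Describing the rows.** Fix this round $i$. Given $Z^*$, we describe the row of each source $u$ as follows.

First, state which of the probes of rounds $i-1$ and $i$ are unreached. This takes at most $6K$ bits, and determines $B^{i-1}\cup B^i$. By Lemma 1(a), another $2K$ bits determine $\mathrm{in}(Y')$, and hence the graph $G'=G-\mathrm{in}(Y')$. Next, write $k=k_u^i$ in unary, using $k+1$ bits.

Every arc of $G$ entering $Y\cup Y'$ belongs to $\mathrm{in}(Y')$ or to $X^i$. All arcs in these two sets have their heads outside $R_u(F)$. So in $G'-X^i$, the source $u$ reaches all of $R_u(F)$ and none of $Y$. Since $Y$ contains every unreached target, the row of $u$ in $G-F$ equals its row in $G'-X^i$.

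The latter row arises from $k$ failures in the known graph $G'$. By Lemma 1(b), it is one of at most $4^k(n+1)^{2k}\le2^{2k\ell}$ possibilities. So $2k\ell$ further bits identify it.

Given $Z^*$, these descriptions form a prefix code for the pattern, and the pattern determines $F$. Using (6),
$$H(F\mid Z^*)\le\sum_u\big(8K+1+(2\ell+1)\,\mathbb E[k_u^i]\big)=O(mK).$$
Together with (2), this gives $H(F)=O(mK+K\ell^{10})$. □ (Theorem 4)
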